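# A Sharp Threshold for Strong Convergence of Forward-Backward Splitting in Total Variation Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when the forward-backward method converges in norm, without a viscosity term, for two standard restoration models. For total variation deblurring in $L^2(\mathbb T^d)$ and $1\le q\le\infty$, we prove that it converges in norm for every solvable problem with blur kernel in $L^q$ if and only if $q\ge 2d/(d+2)$. For each $d\ge3$ we construct a symmetric probability kernel and data for which the minimizer is unique, but the iterates fail to converge in norm from a dense open set of starting points. This holds for every choice of step sizes and relaxation parameters in the usual range. For weighted $\ell_1$ regularization with positive weights, we show that the lower bound on the weights assumed by Daubechies, Defrise and De Mol is necessary for norm convergence on all problems, even those with three measurements.

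**MSC:** 47H09; 47J25; 65K10; 94A08

**Keywords:** forward-backward algorithm; strong convergence; total variation; image restoration; viscosity approximation

## 1. Introduction

In image restoration one observes a blurred and noisy version $b$ of an unknown image $x$. A linear, spatially invariant blur is a convolution with a kernel $K$. We regard images as functions on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where $d=1$ for signals, $d=2$ for pictures, and $d=3$ for volumes and videos. The total variation model, which goes back to Rudin, Osher and Fatemi [1], is

$$\min_{x\in L^2(\mathbb T^d)}\ \mu\,\mathrm{TV}(x)+\tfrac12\|K*x-b\|^2,\qquad \mu>0. \tag{1.1}$$

The corresponding sparse recovery model, with a bounded linear operator $A$, is

$$\min_{x\in\ell_2}\ \sum_m\mu_m|x(m)|+\tfrac12\|Ax-b\|^2,\qquad \mu_m>0. \tag{1.2}$$

Both have the form

$$\min_{x\in H}\ F(x)=g(x)+h(x), \tag{1.3}$$

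where $H$ is a real Hilbert space, $g$ is proper, convex and lower semicontinuous, and $h$ is convex with $L$-Lipschitz gradient. Put $T_r=(Id+r\partial g)^{-1}(Id-r\nabla h)$. The relaxed forward-backward method is

$$v_n=T_{r_n}x_n,\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nv_n,\qquad n\ge0. \tag{1.4}$$

In 2004, Daubechies, Defrise and De Mol [2] proved norm convergence of the unrelaxed method for (1.2) when $\inf_m\mu_m>0$. Combettes and Wajs [3] proved weak convergence for (1.3) and gave sufficient conditions for norm convergence. Daubechies, Teschke and Vese [4] studied more general homogeneous penalties, including total variation. Bredies [5] treated total variation in higher dimensions by a Banach space variant of the method.

For general convex functions, norm convergence can fail. This follows from the examples of Güler [6] and Hundal [7], which were preceded by those of Genel and Lindenstrauss [8] and Baillon [9]. Related examples have recently been given for the Douglas–Rachford method [10] and for FISTA [11].

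Such failures motivate strongly convergent modifications, including the Halpern type method of López et al. [12] and the viscosity method of Shehu and Cai [13]. In 2022, Kitkuan and Kumam [14] proposed

$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nT_{r_n}x_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_{r_n}y_n,\end{cases} \tag{1.5}$$

where $f$ is a contraction, and applied it to image restoration.

This application raises a question: **is the viscosity term ever needed for image restoration?** In [6, 7] the convex function or convex set is built for the purpose. In (1.1) the regularizer is prescribed, and the remaining term is quadratic with a translation invariant Hessian.

In this paper we answer the question for (1.1) and (1.2). The parameters are always admissible in the sense of Definition 2.1.

1. Method (1.4) converges in norm for all solvable problems (1.1) with $K\in L^q$, $1\le q\le\infty$, if and only if $q\ge 2d/(d+2)$ (Corollary 3.4).
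2. For $d\ge3$, one probability kernel, belonging to every $L^q$ below this threshold, produces failure from a dense open set of starting points (Theorem 3.3).
3. For fixed positive weights, (1.4) converges in norm for all problems (1.2) if and only if $\inf_m\mu_m>0$ (Theorem 5.2).

The main result is the second one. To our knowledge, no failure of norm convergence was known for either model.

The sufficiency in the first result is a short truncation argument. Its hypothesis is the familiar continuity of the blur on $L^{d/(d-1)}$, which appears in the existence and boundedness theory of minimizers [15, 16]. Our counterexamples use a spiral of the kind found in [7, 9], monotonicity of distances to sublevel sets as in [17], and the classical calibration of balls (see [18]). The new part is to force the iterates along the spiral using only total variation and a convolution.

## 2. Preliminaries

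Throughout, (1.3) is assumed to have a minimizer, and $F_*=\min F$. An unmarked norm is a Hilbert space norm.

**Definition 2.1.** The parameters of (1.4) are *admissible* if

$$0<\inf r_n\le\sup r_n<2/L,\qquad 0<\inf\beta_n\le\sup\beta_n\le1.$$

The following facts are standard.

**Lemma 2.2.** *Let the parameters be admissible and let $x^*$ be a minimizer. There is a constant $C$, depending only on $L$ and the parameters, such that:*

(i) *the maps $x_0\mapsto x_n$ are nonexpansive, $\|x_n-x^*\|$ is nonincreasing, and $x_n$ converges weakly to a minimizer;*

(ii) *for every $z\in H$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\beta_nr_n\big(F(z)-F(v_n)\big)+\|v_n-x_n\|^2;$$

(iii) $\sum_n\big(\|v_n-x_n\|^2+F(v_n)-F_*\big)\le C\|x_0-x^*\|^2$;

(iv) $\sum_n\big(F(x_n)-F_*\big)\le C\big(\|x_0-x^*\|^2+F(x_0)-F_*\big)$.

*Proof.* Weak convergence is [3, Theorem 3.4]. The map $T_r$ is $2/(4-rL)$-averaged [19], so it is nonexpansive and

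$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\beta_n(1-r_nL/2)\|v_n-x_n\|^2.$$

This gives (i) and the first part of (iii). Convexity and the descent lemma give

$$F(v_n)-F(z)\le r_n^{-1}\langle x_n-v_n,v_n-z\rangle+\tfrac L2\|v_n-x_n\|^2.$$

Expanding the inner product and using convexity of $\|\cdot-z\|^2$ yields (ii). Taking $z=x^*$ completes (iii). For (iv), sum the inequalities $F(x_{n+1})\le(1-\beta_n)F(x_n)+\beta_nF(v_n)$. ∎

By (i), if a subsequence of $\{x_n\}$ converges in norm, then the whole sequence does.

**Definition 2.3.** Let $\{e_i\}_{i\ge I}$ be orthonormal, with $I\ge1$. Order the pairs $k=(i,j)$, $i\ge I$, $0\le j<i^2$, lexicographically. We write $k+1$ for the successor of $k$ and call $i$ the *generation* of $k$. Choose angles with

$$\theta_{(i,0)}=0,\qquad \Big|\theta_{(i,j)}-\frac{\pi j}{2i^2}\Big|\le\frac1{10i^2}. \tag{2.1}$$

The associated *spiral* is given by

$$u_k=\cos\theta_k\,e_i+\sin\theta_k\,e_{i+1},\qquad \nu_k=-\sin\theta_k\,e_i+\cos\theta_k\,e_{i+1},\qquad\delta_k=2^{-i}.$$

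We have $u_k\rightharpoonup0$, and $\langle u_{k'},\nu_k\rangle\ge0$ for $k'\ge k$. Moreover, for some $0<\theta'_k\le2/i^2$,

$$u_{k+1}=\cos\theta_k'\,u_k+\sin\theta_k'\,\nu_k,\qquad \sum_k\big(\delta_k+(\theta_k')^2\big)<\infty. \tag{2.2}$$

We write $\mathrm{TV}(x)=|Dx|(\mathbb T^d)$ for $x\in BV$, and $\mathrm{TV}(x)=\infty$ otherwise. Put $S_\lambda(s)=\operatorname{sgn}(s)(|s|-\lambda)_+$.

**Lemma 2.4** (see [20]). *The embedding $BV(\mathbb T^d)\subset L^1(\mathbb T^d)$ is compact. For $x\in BV(\mathbb T^d)$:*

(i) $\mathrm{TV}(x)=\mathrm{TV}(S_\lambda x)+\mathrm{TV}(x-S_\lambda x)$ *for $\lambda>0$;*

(ii) *if $|\{x\ne0\}|\le\frac12$, then $\|x\|_{d/(d-1)}\le C_d\mathrm{TV}(x)$, with the $L^\infty$ norm when $d=1$;*

(iii) $\int x\operatorname{div}Y=-\int Y\cdot dDx$ *for every Lipschitz vector field $Y$.*

Finally, for $0<\sigma\le1$ let $\Psi_\sigma$ be the kernel of $(1-\sigma^2\Delta)^{-d}$ on $\mathbb T^d$. It is the periodization of $\sigma^{-d}\Psi(\cdot/\sigma)$, where the Bessel kernel $\Psi$ is an even probability density with $\Psi+|\nabla\Psi|\le Ce^{-|x|/2}$ (see [21, Chapter V]). Its Fourier coefficients are positive, and

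$$\|\Psi_\sigma\|_q\le C\sigma^{-d(1-1/q)}. \tag{2.3}$$

## 3. Algorithm and convergence analysis

We begin with the sufficient condition.

**Theorem 3.1.** *Let $A$ be a bounded linear operator from $L^2(\mathbb T^d)$ to a Hilbert space, and suppose that the range of $A^*$ lies in $L^d(\mathbb T^d)$. This is automatic if $d\le2$. Let $g=\mu\mathrm{TV}$ with $\mu>0$, let $h=\frac12\|A\cdot-b\|^2$, and assume that $g+h$ has a minimizer. Then (1.4), with admissible parameters, converges in norm from every starting point.*

*Proof.* Let $\bar x$ be the weak limit. Optimality gives $F(v)-F_*\ge\frac12\|A(v-\bar x)\|^2$ for all $v$, so $Ax_n\to A\bar x$ by Lemma 2.2(iii). By the closed graph theorem, $f_n=A^*(b-Ax_n)$ converges in $L^d$.

Since $\{v_n\}$ is bounded in $L^2$, there is $\lambda_0$ such that, for all $n$ and $\lambda\ge\lambda_0$, the set $E_n=\{|v_n|>\lambda\}$ satisfies

$$|E_n|\le\tfrac12,\qquad C_d\|f_n1_{E_n}\|_d\le\mu.$$

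We have $f_n+(x_n-v_n)/r_n\in\partial g(v_n)$. Testing the subgradient inequality at $v_n-S_\lambda v_n$ and using Lemma 2.4, we get

$$r_n^{-1}\langle v_n-x_n,S_\lambda v_n\rangle\le\langle f_n,S_\lambda v_n\rangle-\mu\mathrm{TV}(S_\lambda v_n)\le0.$$

The function $\frac12S_\lambda^2$ is convex with derivative $S_\lambda$. Hence $\|S_\lambda v_n\|\le\|S_\lambda x_n\|$, and therefore $\|S_\lambda x_{n+1}\|\le\|S_\lambda x_n\|$. It follows that

$$\sup_n\|S_\lambda v_n\|\le\|S_\lambda x_0\|\to0\qquad(\lambda\to\infty),$$

so $\{v_n^2\}$ is uniformly integrable. Since $\mathrm{TV}(v_n)$ is bounded, $v_n\to\bar x$ in $L^1$. Vitali's theorem gives $v_n\to\bar x$ in $L^2$, and $x_n-v_n\to0$ completes the proof. ∎

The next criterion for failure involves only the sublevel sets of $F$.

**Theorem 3.2.** *Suppose that $\operatorname{dom}F$ is dense in $H$. Let $x^*$ be a minimizer and put $\Phi(y)=F(x^*+y)-F_*$. Assume that there are a spiral, vectors $z_k$ and nonincreasing numbers $t_k>0$ such that, for all large $k$,*

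(a) $\|z_k-u_k\|\le\delta_k$ *and* $\Phi(z_k/\delta_k)\le t_k$;

(b) *if $\|y\|\le1$ and $\Phi(y)\le t_k$, then $\langle y,\nu_k\rangle\ge-\delta_k$.*

*Then, for any admissible parameters, the starting points from which (1.4) does not converge in norm form a dense open set.*

*Proof.* A uniform limit of Cauchy sequences is Cauchy. By Lemma 2.2(i), the set in question is therefore open.

Fix $x\in\operatorname{dom}F$ and $0<\lambda<1$. For a large spiral index $m$, start at $x_0=x^*+y_0$, where

$$y_0=(1-\lambda)(x-x^*)+\lambda z_m,$$

and put $y_n=x_n-x^*$. Then $\|x_0-x\|\le\lambda(\|x-x^*\|+2)$, so it suffices to prove nonconvergence for large $m$. Constants below are independent of $m$ and $k$.

By convexity, $\Phi(z_m)\le\delta_mt_m$. Thus $\Phi(y_0)\le C$, and Lemma 2.2 gives $\|y_n\|\le C$ and $\sum_n\Phi(y_n)\le C$. For $k\ge m$, let $n_k$ be the first $n$ with $\Phi(y_n)\le t_k$, and put $n_{m-1}=0$. The $n_k$ are nondecreasing and $n_kt_k\le C$.

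Sum Lemma 2.2(ii), with $z=x^*+z_k/\delta_k$, over $n_{k-1}\le n<n_k$. By (a),

$$\|y_{n_k}-z_k/\delta_k\|^2\le\|y_{n_{k-1}}-z_k/\delta_k\|^2+C.$$

Expanding the squares and replacing $z_k$ by $u_k$, we obtain

$$\langle y_{n_k}-y_{n_{k-1}},u_k\rangle\ge-C\delta_k.$$

Applying (b) to $y_{n_k}/\max\{1,\|y_{n_k}\|\}$ gives $\langle y_{n_k},\nu_k\rangle\ge-C\delta_k$. Hence, by (2.2), the numbers $\gamma_k=\langle y_{n_{k-1}},u_k\rangle$ satisfy

$$\gamma_{k+1}\ge\gamma_k-C\big(\delta_k+(\theta'_k)^2\big).$$

The initial value $\gamma_m=\langle y_0,u_m\rangle$ tends to $\lambda$ as $m\to\infty$. For large $m$ we thus have $\gamma_k\ge\lambda/2$ for all $k\ge m$. Since $u_k\rightharpoonup0$, the set $\{y_n\}$ is not relatively compact. ∎

We now state the main result.

**Theorem 3.3.** *Let $d\ge3$ and $\mu>0$. There exist $b\in L^2(\mathbb T^d)$ and an even probability density $K$ with positive Fourier coefficients such that:*

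(i) $K\in L^q(\mathbb T^d)$ *for every $1\le q<2d/(d+2)$;*

(ii) *problem (1.1) has the unique minimizer $0$;*

(iii) *for any admissible parameters, (1.4) fails to converge in norm from a dense open set of starting points.*

The vectors $e_i$ will be supported on pairs of shrinking balls. The data make certain balls almost free of cost, provided their heights have prescribed signs. The kernel imposes one approximate linear relation between these heights for each $i$. Together they make the sublevel set $\{\Phi\le t_k\}$ behave like the cone generated by $u_k,u_{k+1},\dots$.

*Proof.* Multiplying $b$ and the iterates by $\mu$ reduces the problem to $\mu=1$. All generations are at least $I$, where $I$ is sufficiently large in terms of $d$. Constants $C,c>0$ depend only on $d$. Write $|B_\rho|$ for the volume of a ball of radius $\rho$, and put

$$\varepsilon_i=e^{-i^4},\quad R_i=e^{i^{7/2}},\quad\sigma_i=R_i^2\varepsilon_i,\quad w_i=\varepsilon_i^{(d-2)/2},\quad M_i=\big(|B_{\varepsilon_i}|/2\big)^{1/2}.$$

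Thus $M_i$ is a constant multiple of $\varepsilon_iw_i$.

We write $U\lesssim V$, or $U=O^*(V)$, if $|U|\le e^{Ci^3}V$. Replacing $i$ by $i\pm1$ changes each of the five quantities by a factor $e^{O(i^3)}$. We repeatedly use

$$e^{Ci^3}=R_i^{o(1)},\qquad R_i=\varepsilon_i^{-o(1)}.$$

**Step 1. We choose finite subgroups of $\mathbb T^d$.**

For each $l\ge1$ choose a prime $P_l\in[e^{3dl^3},2e^{3dl^3}]$. These primes are distinct. Set

$$N_i=2^i\prod_{|l-i|\le i^{3/4}}P_l.$$

Then $\log N_i=O(i^{15/4})$, so $N_i=\varepsilon_i^{-o(1)}$. Write

$$[s]=(s,0,\dots,0),\qquad o_i=\big(0,2^{-\lfloor i/2\rfloor},2^{-\lceil i/2\rceil},0,\dots,0\big).$$

The points $o_i$ and $o_{i-1}$ differ in exactly one coordinate. Let $\Gamma_i$ be the subgroup in which that coordinate and the first are multiples of $1/N_i$, and all other coordinates vanish. It has $N_i^2$ elements and contains $o_i-o_{i-1}$ and $[1/2]$.

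Choose an integer $Q_i$ with $Q_i\equiv1\pmod{P_i}$ and $Q_i\equiv0\pmod{N_i/P_i}$. For $p\in\mathbb T^d$ put $\omega_i(p)=2\pi Q_ip_1$ modulo $2\pi$. Then $\omega_i([a/P_i])=2\pi a/P_i$ for integers $a$. Also, $\omega_i$ vanishes at $[1/2]$, at every $o_l$, and at $[a/P_l]$ whenever $l\ne i$ and $P_l\mid N_i$.

**Step 2. We construct the spiral.**

A *dipole* with midpoint $o$, arm $p$ and radius $\rho$ consists of a positive ball $B^+=B(o+p,\rho)$ and a negative ball $B^-=B(o-p,\rho)$. Its associated function is $(1_{B^+}-1_{B^-})/|B_\rho|$.

Put $a_i=\lfloor P_i/4\rfloor$ and $c_i=\sin(2\pi a_i/P_i)\in[\frac12,1]$. Generation $i$ contains the following dipoles.

- The *main dipole* has midpoint $o_i+[1/2]$, arm $-[a_i/P_i]$ and radius $\varepsilon_i$. Let $e_i$ be $M_i$ times its function, so that $\|e_i\|=1$.
- For each $k=(i,j)$, an *auxiliary dipole* has midpoint $o_i$, arm $p_k=[a_i/P_i+a_k'/P_{i+1}]$ and radius $2^i\varepsilon_i$. Let $s_k$ be its function.

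The integer $a_k'\in[0,a_{i+1}]$ determines an angle $\theta_k\in[0,\pi/2)$ by

$$\tan\theta_k=\frac{M_i\sin(2\pi a'_k/P_{i+1})}{c_{i+1}M_{i+1}}.$$

We have $e^{i^3}\le M_i/M_{i+1}\le e^{2d(i+1)^3}$. As $a'_k$ runs through its range, the right side therefore increases from $0$ to at least $e^{i^3}$, in steps of at most $4\pi e^{-d(i+1)^3}$. So we may choose the $a'_k$ to satisfy (2.1).

The centres in generation $i$ are distinct, by the Chinese remainder theorem. The coset $o_l+\Gamma_l$ is $1/N_l$-separated and contains the centres of generations $l-1$ and $l$. Its distance from the centres of any other generation $i$ is at least $2^{-\min(i,l)}$, as one sees from whichever of the second and third coordinates is constant on the coset.

For a ball $B$ of generation $i$, let $U_B$ be the concentric ball of radius $2\sigma_i$. The sets $U_B$ are pairwise disjoint. In particular, the $e_i$ are orthonormal and we have a spiral. Define

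$$m_k=M_i\cos\theta_k,\qquad z_k=u_k+m_ks_k,\qquad V_k=\mathrm{TV}(m_ks_k)=\frac{2d\,m_k}{2^i\varepsilon_i}.$$

Since $\cos\theta_k\ge1/(2i^2)$,

$$\|z_k-u_k\|\le2^{-id/2}\le\delta_k,\qquad\|z_k\|_1\le6M_i,\qquad w_i\lesssim V_k. \tag{3.1}$$

The definition of $\theta_k$ gives

$$m_k\sin\omega_l(p_k)=c_lM_l\langle u_k,e_l\rangle,\qquad l=i,i+1. \tag{3.2}$$

**Step 3. We construct the kernel.**

Let $\boldsymbol\delta_p$ denote the Dirac mass at $p$. Put

$$\pi_l=\frac1{N_l}\sum_{p\in\Gamma_l}\big(1+\cos\omega_l(p)\big)\boldsymbol\delta_p,\qquad K_l=w_lR_l^{d+3}\,\Psi_{\sigma_l}*\pi_l,\qquad K_l'=w_lR_l\,\Psi_{\varepsilon_l}.$$

These are even and nonnegative. Their Fourier coefficients are nonnegative, by orthogonality of the characters of $\Gamma_l$. By (2.3),

$$\|K_l\|_q+\|K_l'\|_q\le\varepsilon_l^{(d-2)/2-d(1-1/q)-o(1)}. \tag{3.3}$$

This is summable for $1\le q<2d/(d+2)$. For $q=1$ the sum is less than $1$, since $I$ is large. Define

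$$K=\kappa+\sum_{l\ge I}(K_l+K_l'),$$

where the constant $\kappa>0$ makes $\int K=1$. This proves (i). Moreover $\widehat K\ge\widehat{K_l}\ge0$ and $\widehat K\ge\widehat{K_l'}>0$.

Since $\Gamma_l$ is $\sigma_l$-separated, the sum of the $\Gamma_l$-translates of $\Psi_{\sigma_l}+\sigma_l|\nabla\Psi_{\sigma_l}|$ is at most $C\sigma_l^{-d}$. Its integral is at most $CN_l^2$, so its $L^2$ norm is at most $CN_l\sigma_l^{-d/2}$. Together with (2.3), this gives

$$\|K_l\|+\sigma_l\|\nabla K_l\|\le CR_l^3/\varepsilon_l,\qquad\|K_l'\|\le CR_l/\varepsilon_l. \tag{3.4}$$

For $p\in\Gamma_l$ and any $o$, direct calculation gives

$$\pi_l*(\boldsymbol\delta_{o+p}-\boldsymbol\delta_{o-p})=\frac{2\sin\omega_l(p)}{N_l}\sum_{p'\in\Gamma_l}\sin\omega_l(p')\,\boldsymbol\delta_{o+p'}. \tag{3.5}$$

The last sum is unchanged if $o$ is shifted by an element of $\Gamma_l\cap\ker\omega_l$.

**Step 4. We construct the data.**

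For $k=(i,j)$ put

$$t_k=w_i^2R_i^4e^{-2ij},\qquad\tau_k=\frac{\delta_kt_k}{2V_k}.$$

By (3.1), $0<\tau_k<1$. We also have

$$t_{k+1}\le e^{-2i}t_k. \tag{3.6}$$

Within a generation this is an equality. Between generations, the logarithm of $t_{k+1}/t_k$ is at most $-4i^3+O(i^{5/2})+2i^3$.

Fix $\eta\in C_c^\infty((\frac12,\frac32))$ with $\eta(1)=1$ and $0\le\eta(r)\le1-(r-1)^2$ on $[0,2]$. For each of our balls $B=B(p,\rho)$ define

$$X_B(x)=\eta\Big(\frac{|x-p|}{\rho}\Big)\frac{x-p}{|x-p|}.$$

Let $\tau_B=0$ for main balls, and $\tau_B=\tau_k$ for the balls of the auxiliary dipole $k$. Set

$$\xi=\sum_B\operatorname{sign}(B)(1-\tau_B)\operatorname{div}X_B.$$

If $B$ has generation $i$, then by scaling

$$\|\operatorname{div}X_B\|\le\|(1-\varepsilon_i^2\Delta)^d\operatorname{div}X_B\|\le C\rho^{(d-2)/2}\lesssim w_i. \tag{3.7}$$

Since $\widehat K\ge\widehat{K_i'}$, it follows that $\operatorname{div}X_B=K*b_B$ with $\|b_B\|\lesssim1/R_i$. Generation $i$ has $2i^2+2$ balls, so these norms are summable. Hence $\xi=K*b$ for some $b\in L^2$.

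For these data,

$$\Phi(y):=F(y)-F(0)=G(y)+\tfrac12\|K*y\|^2,\qquad G(y)=\mathrm{TV}(y)-\langle\xi,y\rangle.$$

The fields $X_B$ have disjoint supports and length at most $1$, so $G\ge0$. Since $\widehat K>0$, this proves (ii). It remains to verify (a) and (b) of Theorem 3.2.

**Step 5. We verify (a).**

Let $k=(i,j)$. We first prove

$$\|K*z_k\|\lesssim w_iR_i. \tag{3.8}$$

The constant $\kappa$ contributes nothing, because $\int z_k=0$. By (3.1) and (3.4),

$$\sum_l\|K_l'*z_k\|\le\sum_{l<i}\|K_l'\|\,\|z_k\|_1+\sum_{l\ge i}w_lR_l\|z_k\|\lesssim w_iR_i.$$

Suppose that $l\in\{i,i+1\}$. Let $\bar z_k$ be the measure obtained from $z_k$ by moving the signed mass of each ball to its centre. By (3.5), $\pi_l*\bar z_k$ is a fixed measure multiplied by

$$m_k\sin\omega_l(p_k)-c_lM_l\langle u_k,e_l\rangle,$$

which is zero by (3.2). Therefore

$$\|K_l*z_k\|=\|K_l*(z_k-\bar z_k)\|\le2^i\varepsilon_i\|\nabla K_l\|\,\|z_k\|_1\lesssim w_iR_i.$$

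If $l\notin\{i,i+1\}$ and $P_iP_{i+1}\mid N_l$, all arms occurring in $z_k$ lie in $\Gamma_l\cap\ker\omega_l$. Then $K_l*z_k=0$ by (3.5).

For each remaining $l$ we have $|l-i|\ge l^{3/4}-1$, and hence $|l^4-i^4|\ge ci^{15/4}$. There are three cases.

- If $l<i$, then (3.4) gives $\|K_l*z_k\|\le Cw_iR_l^3\varepsilon_i/\varepsilon_l\le w_i$.
- If $i<l\le2i$, the $\Gamma_l$-translates of any one ball of $z_k$ are disjoint. Thus $\|\pi_l*z_k\|\le C$ and $\|K_l*z_k\|\le Cw_lR_l^{d+3}\le w_i$.
- For $l>2i$, (3.3) gives $\sum_{l>2i}\|K_l\|_1\|z_k\|\le w_i$.

This proves (3.8).

Next, $\langle\operatorname{div}X_B,1_B\rangle$ is the perimeter of $B$, and $\operatorname{sign}(B)z_k\ge0$ on every ball $B$. Thus $G(z_k)=\tau_kV_k=\delta_kt_k/2$. By (3.8), for large $i$,

$$\Phi(z_k/\delta_k)=t_k/2+O^*(t_k/R_i^2)\le t_k.$$

Together with (3.1), this is (a).

**Step 6. We estimate functions in a sublevel set.**

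Let $k=(i,j)$ with $i$ large, put $t=t_k$, and suppose that $\|y\|\le1$ and $\Phi(y)\le t$. Define

$$\ell_B=\operatorname{sign}(B)\langle\operatorname{div}X_B,y\rangle.$$

Then $|\ell_B|\le\int|X_B|\,d|Dy|\le|Dy|(U_B)$, and

$$G(y)=|Dy|\Big(\mathbb T^d\setminus\bigcup_BU_B\Big)+\sum_B\Big(|Dy|(U_B)-(1-\tau_B)\ell_B\Big)\le t.$$

All terms are nonnegative. Consequently,

$$\ell_B\ge-t,\qquad\tau_B|\ell_B|\le t,\qquad\int\Big(1-\sum_B|X_B|\Big)\,d|Dy|\le t. \tag{3.9}$$

Let $B=B(p,\rho)$ have generation $i-1$, $i$ or $i+1$. By (3.7), $|Dy|(U_B)\le t+|\ell_B|\lesssim w_i$. Consider a field

$$Y(x)=\varphi(|x-p|)\frac{x-p}{|x-p|}$$

that vanishes outside $U_B$, where $\varphi$ is $C$-Lipschitz, $\varphi(0)=0$ and $\varphi(\rho)=\rho/d$. On $U_B$, the choice of $\eta$ gives

$$\Big|Y-\frac\rho dX_B\Big|\le C\big||x-p|-\rho\big|\lesssim\sigma_i\sqrt{1-|X_B|}.$$

By Cauchy–Schwarz and (3.9), the integral of the left side against $|Dy|$ is $O^*(\sigma_i\sqrt{tw_i})$. Since $\sigma_i\sqrt{tw_i}\le CM_iR_i^4w_i^{1/2}\le M_i/R_i$, we obtain

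$$\langle\operatorname{div}Y,y\rangle=\operatorname{sign}(B)\frac\rho d\,\ell_B+O^*(M_i/R_i). \tag{3.10}$$

**Step 7. We verify (b).**

Let $l\in\{i,i+1\}$. Fix a smooth cutoff $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

First apply (3.10) to the main balls $B^\pm$ of generation $l$, with

$$\varphi(r)=d^{-1}\min\{r,\varepsilon_l^dr^{1-d}\}\,\zeta(r/\sigma_l).$$

Here $\|\operatorname{div}Y-1_B\|\le C\varepsilon_l^d\sigma_l^{-d/2}\lesssim M_i/R_i$. Since $1_{B^+}-1_{B^-}=2M_le_l$,

$$\frac{\varepsilon_l}{d}(\ell_{B^+}+\ell_{B^-})=2M_l\langle y,e_l\rangle+O^*(M_i/R_i). \tag{3.11}$$

Next put

$$\psi_l(x)=\operatorname{div}\Big(\frac xd\,\zeta(|x|/\sigma_l)\Big),\qquad\phi_l=\sum_{p\in o_l+\Gamma_l}\sin\omega_l(p)\,\psi_l(\cdot-p).$$

The summands have disjoint supports, so $\|(1-\sigma_l^2\Delta)^d\phi_l\|\le CN_l\sigma_l^{d/2}$. Orthogonality of characters gives $\pi_l*\phi_l=\frac12N_l\phi_l$. Hence $\phi_l=K_l*\tilde\phi_l$ with $\|\tilde\phi_l\|\le C\varepsilon_l/R_l^3$. Since $\|K_l*y\|\le\|K*y\|\le\sqrt{2t}$,

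$$\langle\phi_l,y\rangle=O^*(M_i/R_i). \tag{3.12}$$

We now evaluate this inner product term by term. By Step 2, a summand not centred at one of our balls is supported away from all the fields $X_B$. By (3.9), these summands contribute at most $C\sigma_lt\lesssim M_i/R_i$ in total.

The other $O(i^2)$ summands are centred at the balls of generations $l-1$ and $l$, and (3.10) applies to them. For an auxiliary dipole $k'$ with balls $B^\pm$, put

$$\lambda_{k'}=(\ell_{B^+}+\ell_{B^-})/V_{k'}.$$

Up to errors $O^*(M_i/R_i)$, the contributions are as follows.

- The main dipole of generation $l-1$ contributes $0$.
- The main dipole of generation $l$ contributes $-2c_lM_l\langle y,e_l\rangle$, by (3.11).
- The auxiliary dipole $k'$ contributes $2m_{k'}\sin\omega_l(p_{k'})\lambda_{k'}=2c_lM_l\lambda_{k'}\langle u_{k'},e_l\rangle$, by (3.2).

Thus (3.12) yields

$$\langle y,e_l\rangle=\sum_{k'}\lambda_{k'}\langle u_{k'},e_l\rangle+O^*(1/R_i).$$

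Combining $l=i$ and $l=i+1$, we get

$$\langle y,\nu_k\rangle=\sum_{k'}\lambda_{k'}\langle u_{k'},\nu_k\rangle+O^*(1/R_i), \tag{3.13}$$

where $k'$ runs over generations $i-1$, $i$ and $i+1$.

If $k'\ge k$, then $0\le\langle u_{k'},\nu_k\rangle\le1$. By (3.9), $\lambda_{k'}\ge-2t/V_{k'}$, and $t/V_{k'}\lesssim w_iR_i^4\le1/R_i$.

If $k'<k$, then (3.9) and (3.6) give

$$|\lambda_{k'}|\le\frac{2t_k}{\tau_{k'}V_{k'}}=\frac{4t_k}{\delta_{k'}t_{k'}}\le C(2e^{-2})^i.$$

Since $2e^{-2}<1/2$, it follows from (3.13) that

$$\langle y,\nu_k\rangle\ge-Ci^2(2e^{-2})^i-e^{Ci^3}/R_i\ge-2^{-i}$$

for large $i$. This is (b). The domain $BV\cap L^2$ is dense in $L^2$, so Theorem 3.2 proves (iii). ∎

**Corollary 3.4.** *Let $d\ge1$, $\mu>0$ and $1\le q\le\infty$. The following are equivalent:*

(i) *for all $K\in L^q(\mathbb T^d)$ and $b\in L^2(\mathbb T^d)$ such that (1.1) has a minimizer, method (1.4) converges in norm for all admissible parameters and all starting points;*

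(ii) $q\ge2d/(d+2)$.

*Proof.* If $d\le2$, both statements hold, the first by Theorem 3.1. Let $d\ge3$. Under (ii), Young's inequality shows that the adjoint of the blur maps $L^2$ into $L^d$, so Theorem 3.1 applies. If (ii) fails, apply Theorem 3.3. ∎

## 4. An example with three measurements

For the sparse recovery model, failure occurs with an operator of rank at most three.

**Example 4.1.** Let $g(x)=\sum_m\mu_m|x(m)|$ on $\ell_2$, where $\mu_m>0$ and $\inf_m\mu_m=0$. We construct $A:\ell_2\to\mathbb R^3$ and $b$ for which (1.2) has a unique minimizer and Theorem 3.2 applies.

Choose distinct coordinate vectors $x^*$, $e_i$ $(i\ge1)$ and $s_k$ $(k=(i,j))$ such that $g(e_i)$ and $g(s_k)$ are at most $4^{-i}g(x^*)$. Use the spiral with $\theta_k=\pi j/(2i^2)$. Put

$$\alpha=\sum_i4^{-i^2}e_i,\qquad\alpha'=\sum_i2^{-i}4^{-i^2}e_i,\qquad\psi_k=\frac{\langle\alpha',u_k\rangle}{\langle\alpha,u_k\rangle},\qquad\rho_k=2^{-i^2}.$$

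Then $\psi_k$ decreases with $k$, and $\psi_k\in(2^{-i-1},2^{-i}]$. For numbers $\tau_k\in(0,1)$ to be chosen, define

$$a=\alpha-\sum_k\rho_ks_k,\qquad a'=\alpha'-\sum_k\psi_k\rho_ks_k,$$

$$\xi=g(x^*)x^*+\sum_ig(e_i)e_i+\sum_k(1-\tau_k)g(s_k)s_k.$$

Let $Ax=(\langle\xi,x\rangle,\langle a,x\rangle,\langle a',x\rangle)$ and $b=Ax^*+(1,0,0)$. With $G=g-\langle\xi,\cdot\rangle\ge0$, we have

$$\Phi(y)=F(x^*+y)-F(x^*)=G(x^*+y)+\tfrac12\|Ay\|^2.$$

If $\Phi(y)=0$, the $e_i$-coordinates of $y$ are nonnegative, and all other coordinates vanish except possibly the one along $x^*$. Then $\langle a,y\rangle=\langle\xi,y\rangle=0$ forces $y=0$. So $x^*$ is the unique minimizer.

Put

$$\lambda_k=\frac{\langle\alpha,u_k\rangle}{\rho_k},\qquad\eta_k=\frac{\langle\xi,u_k+\lambda_ks_k\rangle}{g(x^*)},\qquad z_k=u_k+\lambda_ks_k-\eta_kx^*.$$

Then $Az_k=0$, $0<\lambda_k\le2^{1-i^2}$ and $0\le\eta_k\le3\cdot4^{-i}$. For large $k$ it follows that

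$$\|z_k-u_k\|\le\delta_k,\qquad\Phi(z_k/\delta_k)=\tau_kg(s_k)\lambda_k/\delta_k. \tag{4.1}$$

The component of $\psi_ka-a'$ in $\operatorname{span}\{e_i,e_{i+1}\}$ is orthogonal to $u_k$. It therefore equals $\gamma_k\nu_k$, and its two coefficients show that $\gamma_k\ge2^{-i-2}4^{-(i+1)^2}$. The component along the $e_l$ with $l\ge i+2$ has norm at most $2^{1-i}4^{-(i+2)^2}\le\gamma_k\delta_k/2$. Thus, for $\|y\|\le1$,

$$\begin{aligned}\gamma_k\langle y,\nu_k\rangle\ge{}&-\frac{\gamma_k\delta_k}2+\langle\psi_ka-a',y\rangle+\sum_{l<i}4^{-l^2}(2^{-l}-\psi_k)\langle y,e_l\rangle\\&+\sum_{k'}\rho_{k'}(\psi_k-\psi_{k'})\langle y,s_{k'}\rangle.\end{aligned} \tag{4.2}$$

The coefficients in these sums are summable, and they are nonnegative except when $k'<k$. If also $\Phi(y)\le t$, then

$$|\langle\psi_ka-a',y\rangle|\le2\sqrt{2t},\qquad|\langle y,s_{k'}\rangle|\le\frac t{\tau_{k'}g(s_{k'})},$$

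and $\langle y,s\rangle\ge-\min\{1,t/g(s)\}$ for $s=e_l$ and $s=s_{k'}$.

By dominated convergence in (4.2), condition (b) holds once $t_k$ is below a positive number depending only on $k$, the weights, and the $\tau_{k'}$ with $k'<k$. We choose recursively such a $t_k<t_{k-1}$, and then $\tau_k$ so small that the last expression in (4.1) is at most $t_k$. This gives both (a) and (b).

## 5. Application

### 5.1. Application to the convex minimization problem

**Theorem 5.1.** *For the problem in Theorem 3.3, the following hold.*

(i) *If $\alpha_n=0$ and $r_n,\beta_n$ are admissible, then (1.5) fails to converge in norm from a dense open set of starting points.*

(ii) *The same failure occurs for the proximal point method for $F$, with any constant step size.*

(iii) *If $r_n=r\in(0,2)$, $\beta_n=\beta\in(0,1]$ and $\alpha_n=1/(n+2)$, then (1.5) converges in norm to the minimizer for every contraction $f$ and every starting point.*

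*Proof.* In (i), the sequence $x_0,y_0,x_1,y_1,\dots$ is an instance of (1.4) with relaxation parameters $\beta_0,1,\beta_1,1,\dots$. Apply Theorem 3.3 and the remark after Lemma 2.2.

For (ii), the hypotheses of Theorem 3.2 depend only on $F$, so we may take $g=F$ and $h=0$.

In (iii) we have $L=1$. The map $T_r((1-\beta)Id+\beta T_r)$ is nonexpansive, and by Lemma 2.2(i) its only fixed point is the minimizer. By [22, Theorem 3.2], the viscosity iteration of a nonexpansive Hilbert space map with a fixed point converges in norm to a fixed point if $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. These conditions hold here. ∎

### 5.2. Application to signal processing

**Theorem 5.2.** *Fix weights $\mu_m>0$. Method (1.4) for (1.2) converges in norm for all bounded $A$, all data, all admissible parameters and all starting points if and only if $\inf_m\mu_m>0$. The equivalence remains true if only operators into $\mathbb R^3$ are considered.*

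*Proof.* Necessity is Example 4.1. Sufficiency is known [2, 3], and we recall a short proof. Coercivity gives a minimizer. Let $\bar x$ be the weak limit of the iterates. As in Theorem 3.1, $Av_n\to A\bar x$, and hence $g(v_n)\to g(\bar x)$. Coordinatewise convergence and Scheffé's lemma give $g(v_n-\bar x)\to0$. The lower bound on the weights then gives $v_n\to\bar x$, and so $x_n\to\bar x$. ∎

### 5.3. Application to image restoration problems

By Theorem 3.1, every solvable two-dimensional problem (1.1) with $K\in L^1$ can be solved in norm by (1.4). In higher dimensions the same holds for bounded kernels, such as Gaussian blur. In dimension three the exact integrability threshold is $6/5$.

In finite dimensions weak and norm convergence coincide. There, Theorem 3.3 appears as a dependence on the resolution.

**Corollary 5.3.** *For the problem in Theorem 3.3, fix admissible parameters and a starting point $x_0$ from which norm convergence fails. Restrict the problem to trigonometric polynomials of degree at most $N$ in each variable, and start from the orthogonal projection of $x_0$. There is $c>0$ such that the number of iterations needed to come within distance $c$ of the minimizer tends to infinity with $N$.*

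*Proof.* All the restricted problems have minimizer $0$. Fejér means converge in $L^2$ and do not increase total variation. Hence the minimum values of the restricted proximal problems converge to the unrestricted ones. By strong convexity, the restricted resolvents converge pointwise in norm.

The resolvents are nonexpansive, so the restricted iterates satisfy $x_n^N\to x_n$ for each fixed $n$. Take $c=\frac12\inf_n\|x_n\|$, which is positive by Lemma 2.2(i). ∎

## 6. Conclusion

For solvable total variation deblurring problems on $\mathbb T^d$, the exact $L^q$ threshold guaranteeing norm convergence of forward-backward splitting is $q=2d/(d+2)$. Below it, norm convergence can fail for generic starting points on a problem where the viscosity method converges. For weighted $\ell_1$ regularization with positive weights, the classical lower bound on the weights is also necessary.

The kernel in Theorem 3.3 is specially constructed and unbounded. We make no claim of failure for a prescribed initialization such as $x_0=b$, or for inertial methods.
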